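\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\nm}[1]{\|#1\|_{*}}

\begin{document}
\title{A Short Analysis of Asynchronous Federated Learning: One Norm for Gradient Compression, Delay, and Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
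\maketitle

\begin{abstract}
In asynchronous federated learning (FL) with biased compression and error feedback (EF), local drift, stale models and compression errors all feed into one another. Yang, Hou and Wu gave a non-convex convergence bound for this method that allows heterogeneous data, non-uniform participation and unbounded gradients. We give a short, self-contained proof of their theorem. We measure the whole run in one mean-square norm and compare every model with one virtual sequence. The theorem then reduces to three scalar inequalities, and no recursion has to be unrolled. No coefficient of the original bound increases, and the admissible learning rate improves from order $\tau^{-3/2}$ to order $\tau^{-1}$ in the maximum delay $\tau$. The printed theorem needs one correction, because it is false for very small global learning rates. We add a condition on the local learning rate that holds automatically when the global rate is at least $1$, and we show that this condition is necessary up to an absolute constant.
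\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) \cite{mcmahan} trains a shared model on data that stay with the clients. Three devices lower its communication cost: clients take several local steps between uploads, they compress what they upload, and they upload without waiting for one another. When the compressor is biased, error feedback (EF) \cite{seide} stores the discarded part of each message and adds it to the next one.

Yang, Hou and Wu \cite{yhw} analyze the combination of these devices, which they call AsynFLC-EF. Their main theorem \cite[Theorem~3]{yhw} is an explicit bound whose leading term is $\mathcal{O}(1/\sqrt{TKn})$ for $T$ rounds, $K$ local steps per round and $n$ clients. The difficulty is that gradients are not assumed bounded. Local drift, staleness and compression error each depend on the gradients, and the gradients depend on all three. The customary tools are a recursion over local steps for the drift \cite{reddi} and a recursion over rounds for the compression error \cite{karimireddy,lili}. These are unrolled and substituted into each other, and under asynchrony the substitutions involve nested delayed indices.

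In this paper, we sum over the whole run first and estimate afterwards. Our contributions are as follows.

(1) We prove the theorem from smoothness, the Cauchy--Schwarz inequality and the triangle inequality in a single norm. The compression error satisfies one linear inequality in this norm. One identity handles the current global model and all its stale copies. No outside lemma is used.

(2) The proof loses nothing. It keeps the dependence on average delays, removes several terms from the bound, and allows a larger learning rate. It also gives the full-precision result \cite[Theorem~1]{yhw}.

(3) We identify a missing hypothesis. The condition in \cite{yhw} restricts only the product of the local rate $\eta$ and the global rate $\eta_g$, and a quadratic example shows that this is not enough. We add the condition $\eta\le 1/(48\tau KL)$, where $L$ is the smoothness constant. It follows from the original condition when $\eta_g\ge1$, and only its constant can be improved.

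\section{Related Work}

\subsection{Convergence Analysis of Asynchronous FL}
Our virtual sequence comes from the perturbed iterate analysis of Mania et al.\ \cite{mania}. Stich \cite{stich} uses the same sequence for synchronous and asynchronous local SGD. Koloskova et al.\ \cite{koloskova} and Mishchenko et al.\ \cite{mishchenko} use virtual sequences for asynchronous SGD without compression. Bounding norms of whole trajectories by one another and then closing the loop is the small-gain method of control theory, which Nedi\'c et al.\ \cite{nedic} apply to decentralized optimization. We use a mean-square, finite-horizon form of that idea.

\subsection{Gradient Compression and Analysis}
We work with the contractive compressors of Stich et al.\ \cite{scj}. Without EF, such compressors can prevent convergence \cite{karimireddy,beznosikov}. Yang et al.\ also study the asynchronous method without EF \cite[Theorem~2]{yhw}. That result concerns a different algorithm and is not treated here.

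\subsection{EF and Analysis}
The closest predecessor of \cite{yhw} is the work of Basu et al.\ \cite{basu}. Their asynchronous Qsparse-local-SGD is essentially the case $K=\eta_g=1$, and they assume bounded second moments of the stochastic gradients. Stich and Karimireddy \cite{sk} treat delay, compression and local steps, one at a time, without bounded gradients. We borrow their practice of separating the noise from a sum of gradients and absorbing the remainder into the descent term. Li and Li \cite{lili} analyze EF in synchronous FL with heterogeneous data and sampled clients. The factor $\rho/(1-\rho)$ in our error bound also appears in the analysis of EF21 \cite{ef21}, where it comes from optimizing Young's inequality. More recent work studies partial EF \cite{sapef} and tight rates for distributed EF \cite{tight}.

We know of no proof of \cite[Theorem~3]{yhw} other than that of its authors. It is deferred to a supplement that we have not seen, so our comparisons of technique refer to the analyses cited above. What we contribute is the arrangement in Lemmas~\ref{lem:err} and~\ref{lem:dist}, which removes the recursions.

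\section{Asynchronous FL Framework}
The goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb{R}^d$, where $f_i(\bx)=\E_{\xi\sim\mathcal{D}_i}F_i(\bx;\xi)$ may be non-convex. We recall the algorithms of \cite{yhw}.

\subsection{AsynFL}
\begin{definition}\label{def:part}
(Participation and Delay). Client $i$ communicates at the rounds in a set $\mathcal{I}^{(i)}\subseteq\{1,\dots,T\}$. Let $r_i(t)$ be the largest element of $\mathcal{I}^{(i)}\cup\{0\}$ that is at most $t$. The delay of client $i$ is $\tau_t^i=t-r_i(t)$, and $S_t=\{i: t+1\in\mathcal{I}^{(i)}\}$.
\end{definition}

The sets $\mathcal{I}^{(i)}$ are arbitrary and are an input of the algorithm. Random sets that are independent of the samples and of the compressor are covered by conditioning on them.

All models start at $\bx_0$. In round $t=0,\dots,T-1$, every client takes the steps
\begin{equation}
\bx^{(i)}_{t,k+1}=\bx^{(i)}_{t,k}-\eta\nabla F_i\big(\bx^{(i)}_{t,k};\xi^{(i)}_{t,k}\big),\qquad k=0,\dots,K-1 .
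\end{equation}
Each client $i\in S_t$ forms the update $\mathbf{\Delta}^{(i)}_t=\bx^{(i)}_{t,K}-\bx_{r_i(t)}$ and sends a message $\widehat{\mathbf{\Delta}}^{(i)}_t$. The server sets
\begin{equation}\label{eq:server}
\bx_{t+1}=\bx_t+\frac{\eta_g}{n}\sum_{i\in S_t}\widehat{\mathbf{\Delta}}^{(i)}_t .
\end{equation}
Clients in $S_t$ restart from $\bx^{(i)}_{t+1,0}=\bx_{t+1}$, and the others continue from $\bx^{(i)}_{t+1,0}=\bx^{(i)}_{t,K}$. In AsynFL the message is the update itself.

\subsection{AsynFLC-EF}
\begin{definition}\label{def:comp}
(Biased Compressor). For $\gamma\in(0,1]$, a possibly random map $\mathcal{C}$ is a $\gamma$-contraction if $\E_{\mathcal{C}}\|\bx-\mathcal{C}(\bx)\|^2\le(1-\gamma)\|\bx\|^2$ for all $\bx$. We write $\rho=\sqrt{1-\gamma}$ and $c=(1-\gamma)(2-\gamma)/\gamma^2$.
\end{definition}

In AsynFLC-EF each client keeps a residual, with $\be^{(i)}_0=\mathbf{0}$. For $i\in S_t$,
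\begin{equation}\label{eq:ef}
\widehat{\mathbf{\Delta}}^{(i)}_t=\mathcal{C}\big(\mathbf{\Delta}^{(i)}_t+\be^{(i)}_t\big),\qquad
\be^{(i)}_{t+1}=\be^{(i)}_t+\mathbf{\Delta}^{(i)}_t-\widehat{\mathbf{\Delta}}^{(i)}_t ,
\end{equation}
and $\be^{(i)}_{t+1}=\be^{(i)}_t$ for $i\notin S_t$. Every sample and every call of $\mathcal{C}$ uses fresh independent randomness. AsynFL is the case $\gamma=1$.

\section{Convergence Analysis}

\subsection{Assumptions and Definitions}
The assumptions are those of \cite{yhw}. Throughout, $\triangle=f(\bx_0)-\inf f<\infty$.

\begin{assumption}\label{ass:1}
(Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:2}
(Bounded Variance). For all $i$ and $\bx$, we have $\E\nabla F_i(\bx;\xi)=\nabla f_i(\bx)$, $\E\|\nabla F_i(\bx;\xi)-\nabla f_i(\bx)\|^2\le\sigma^2$, and $\frac1n\sum_{j}\|\nabla f_j(\bx)-\nabla f(\bx)\|^2\le\sigma_g^2$.
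\end{assumption}

\begin{definition}\label{def:stat}
(Delay Statistics). Let $\tau\ge1$ be an integer that bounds every $\tau^i_t$ with $t<T$; it is called $\tau_{max}$ in \cite{yhw}. Put $\tau_t^{max}=\max_i\tau^i_t$. With sums over $0\le t<T$ and $i,j\in[n]$, let
\[
\tau_{avg_0}=\frac1{nT}\sum_{t,i}\tau^i_t,\quad
\tau_{avg_1}=\frac1{n^2T}\sum_{t,i,j}\tau^j_{r_i(t)},\quad
\tau_{avg_{m0}}=\frac1T\sum_t\tau^{max}_t,\quad
\tau_{avg_{m1}}=\frac1{nT}\sum_{t,i}\tau^{max}_{r_i(t)},
\]
and $\tau_{avg_m}=\max\{\tau_{avg_{m0}},\tau_{avg_{m1}}\}$.
\end{definition}

\begin{remark}
The algorithm in \cite{yhw} gives delay $0$ to a client that has just communicated, as we do, while the discussion there counts delays from $1$. Counting from $1$ does not decrease any statistic in Theorems~\ref{thm:1} and~\ref{thm:2} (for $\tau_{avg_{m1}}$, use $\tau^{max}_{p}\le\tau^{max}_{p-1}+1$). Our results therefore hold under both conventions.
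\end{remark}

\subsection{Convergence Analysis of AsynFL}
We begin with the full-precision method. The next two theorems have a common proof, given in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:1}
(Convergence of AsynFL). Under Assumptions~\ref{ass:1} and~\ref{ass:2}, if $\max\{\eta,\eta\eta_g\}\le 1/(48\tau KL)$, then AsynFL satisfies
\begin{equation}\label{eq:thm1}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bx_t)\|^2\le{}&\frac{8\triangle}{\eta\eta_gKT}+\frac{4\eta\eta_gL\sigma^2}{n}
+(4+8\tau_{avg_0})\,\eta^2KL^2\sigma^2\\
&+\big(24+144\tau\tau_{avg_{m0}}+21\tau\tau_{avg_m}\eta_g^2\big)\eta^2K^2L^2\sigma_g^2 .
\end{aligned}
\end{equation}
\end{theorem}

\subsection{Convergence Analysis of AsynFLC-EF}
\begin{theorem}\label{thm:2}
(Convergence of AsynFLC-EF). Under Assumptions~\ref{ass:1} and~\ref{ass:2}, if
\begin{equation}\label{eq:step}
\max\Big\{\eta,\ \frac{\eta\eta_g}{1-\rho}\Big\}\le\frac{1}{48\tau KL},
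\end{equation}
then AsynFLC-EF satisfies
\begin{equation}\label{eq:thm2}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bx_t)\|^2\le{}&\frac{8\triangle}{\eta\eta_gKT}+\frac{4\eta\eta_gL\sigma^2}{n}
+\big(4+8\tau_{avg_0}+324c\tau\eta_g^2\big)\eta^2KL^2\sigma^2\\
&+\big(24+144\tau\tau_{avg_{m0}}+72\tau\tau_{avg_m}\eta_g^2+1296c\tau^2\eta_g^2\big)\eta^2K^2L^2\sigma_g^2 .
\end{aligned}
\end{equation}
\end{theorem}

The main theorem of \cite{yhw} follows by comparing coefficients. The remaining statements are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:yhw}
(Theorem 3 of \cite{yhw}). Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let
\begin{equation}\label{eq:oldstep}
\eta\le\frac{\gamma}{72\sqrt{3(1-\gamma)^2+1}\;\tau^{3/2}\eta_gKL}.
\end{equation}
Suppose that $\eta_g\ge1$ or, more generally, that $\eta\le1/(48\tau KL)$. Then AsynFLC-EF satisfies
\begin{equation}\label{eq:old}
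\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bx_t)\|^2\le{}&\frac{8\triangle}{\eta\eta_gKT}+\frac{4\eta\eta_gL\sigma^2}{n}
+\eta^2KL^2\Big[4(\sigma^2+6K\sigma_g^2)+\frac{42\tau_{avg_0}+144\tau_{avg_1}}{n}\eta_g^2\sigma^2\Big]\\
&+(\lambda_1+2\lambda_2+\lambda_3)\eta^2KL^2\sigma^2+(\varphi_1+2\varphi_2+2\varphi_3+\varphi_4)\eta^2K^2L^2\sigma_g^2 ,
\end{aligned}
\end{equation}
where, with $\beta=\eta^2K^2L^2$,
\begin{gather*}
\lambda_1=72\tau_{avg_0}(1+2\tau\beta),\qquad
\lambda_2=(18\tau_{avg_0}+144\tau_{avg_1})\tau\eta_g^2\beta,\qquad
\lambda_3=324c\tau\eta_g^2(1+2\tau\beta),\\
(\varphi_1,\varphi_2,\varphi_3,\varphi_4)=(1+6\beta)\,\tau\,\big(288\tau_{avg_{m0}},\ 288\tau_{avg_{m1}}\eta_g^2,\ 36\tau_{avg_{m0}}\eta_g^2,\ 1296c\tau\eta_g^2\big).
\end{gather*}
\end{corollary}

The symbol $\varphi_2$ is defined twice in \cite{yhw}, and we read the second definition as that of $\varphi_3$.

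\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, regard $L$ as a constant, and take $\eta=\Theta(1/(K\sqrt T))$ and $\eta_g=\Theta(\sqrt{Kn})$. Once $T$ exceeds a sufficiently large constant multiple of $Kn\tau^2/\gamma^2$, AsynFLC-EF satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bx_t)\|^2=\mathcal{O}\Big(\frac{\triangle+\sigma^2}{\sqrt{TKn}}
+\frac{(1+\tau_{avg_0})\sigma^2+K\sigma_g^2}{TK}
+\frac{Kn\tau\tau_{avg_m}\sigma_g^2}{T}
+c\,\frac{n\tau\sigma^2+Kn\tau^2\sigma_g^2}{T}\Big).
\]
\end{corollary}

{\bfseries Comparison with the original bound.} With these learning rates, condition \eqref{eq:oldstep} requires $T$ of order $Kn\tau^3/\gamma^2$, so Corollary~\ref{cor:rate} applies a factor $\tau$ earlier. In addition, \eqref{eq:thm2} contains neither $\tau_{avg_1}$ nor any term of fourth order in $\eta$.

{\bfseries The condition on the local learning rate.} Condition \eqref{eq:oldstep} is met by every $\eta$ once $\eta_g$ is small enough. The next example therefore shows that \eqref{eq:oldstep} alone does not imply \eqref{eq:old}. It also shows that the constant $1/48$ in Corollary~\ref{cor:yhw} cannot be raised to $8$.

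\begin{proposition}\label{prop:ex}
Let $\eta,\eta_g\in(0,1]$ and $\eta K(\tau+1)>8$. There is an instance with $L=1$, $\sigma=\sigma_g=0$ and maximum delay $\tau$ on which \eqref{eq:old} fails for all large $T$.
\end{proposition}

{\bfseries How delay and compression separate.} The virtual sequence applies each gradient as soon as it is computed. A global model, whether current or stale, differs from it by the gradients not yet uploaded and by the stored residuals. The missing gradients lie in a window of at most $H=3\tau K$ steps, and summing over such windows multiplies our norm by at most $H$. The residuals contract once per upload, however far apart the uploads are. Delay affects them only through the length of an update and the number of steps for which a residual stays visible, and each of these costs a factor $\sqrt H$. Condition \eqref{eq:step} says that the resulting feedback is weak enough to be absorbed.

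\section{Conclusion}
We have proved the convergence theorem for asynchronous FL with biased compression and EF using one virtual sequence and one norm. The argument retains or improves every coefficient of the original bound and permits learning rates of order $1/\tau$. It needs a separate condition on the local learning rate, without which the bound is false.

\appendices
\section{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}\label{app:main}

\subsection{Notation}
Put $\alpha=\eta\eta_g$, $N=KT$, $H=3\tau K$ and $\kappa=\rho/(1-\rho)$. Condition \eqref{eq:step} reads
\begin{equation}\label{eq:gain}
\eta LH\le\tfrac1{16},\qquad (1+\kappa)\alpha LH\le\tfrac1{16}.
\end{equation}
Number the local steps by $s=Kt+k$ with $0\le k<K$. Whenever $s$ appears, $t$ and $k$ have this meaning. Intervals are sets of integers. For an array $\bv=(\bv^i_s)$ of random vectors, define
\[
\nm{\bv}^2=\frac1{nN}\sum_{i=1}^n\sum_{s=0}^{N-1}\E\|\bv^i_s\|^2,\qquad \bar\bv_s=\frac1n\sum_{i=1}^n\bv^i_s .
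\]
A sequence without a client index is an array with equal rows, and $\nm{\bar\bv}\le\nm{\bv}$ by convexity. All arrays below have finite norm, by induction on $s$, since gradients grow at most linearly.

Let $\by^i_s=\bx^{(i)}_{t,k}$, and let $\bg^i_s$ be the stochastic gradient computed there. The virtual sequence is
\[
\bz_s=\bx_0-\alpha\sum_{m<s}\bar\bg_m .
\]
Split $\bg=\ba+\bh+\bzeta$, where
\[
\ba^i_s=\nabla f(\bz_s)+\nabla f_i(\by^i_s)-\nabla f_i(\bz_s),\qquad
\bh^i_s=\nabla f_i(\bz_s)-\nabla f(\bz_s),\qquad
\bzeta^i_s=\bg^i_s-\nabla f_i(\by^i_s).
\]
Then $\bar\bh_s=\mathbf{0}$ and $\frac1n\sum_i\|\bh^i_s\|^2\le\sigma_g^2$. Given the past, the noises $\bzeta^1_s,\dots,\bzeta^n_s$ are independent and centered. Hence all the $\bzeta^i_s$ are pairwise orthogonal in mean square, and each has second moment at most $\sigma^2$. Finally, put
\begin{equation}\label{eq:W}
A^2=\frac{2\triangle}{\alpha N}+\frac{\alpha L\sigma^2}{n},\qquad D=L\nm{\by-\bz},\qquad W^2=A^2+D^2 .
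\end{equation}

\subsection{Four Estimates}
\begin{lemma}\label{lem:desc}
(Descent). $\nm{\nabla f(\bz)}\le W$ and $\nm{\ba}\le2W$.
\end{lemma}
\begin{proof}
Given the past, $\bar\bg_s$ has mean $\bar\ba_s$ and variance at most $\sigma^2/n$. Smoothness and $\alpha L\le1$ give
\begin{align*}
\E f(\bz_{s+1})-\E f(\bz_s)&\le-\alpha\E\langle\nabla f(\bz_s),\bar\ba_s\rangle+\frac\alpha2\E\|\bar\ba_s\|^2+\frac{\alpha^2L\sigma^2}{2n}\\
&=-\frac\alpha2\E\|\nabla f(\bz_s)\|^2+\frac\alpha2\E\|\bar\ba_s-\nabla f(\bz_s)\|^2+\frac{\alpha^2L\sigma^2}{2n}.
\end{align*}
Also $\nm{\ba-\nabla f(\bz)}\le D$ by Assumption~\ref{ass:1}. Summing over $s$ gives $\nm{\nabla f(\bz)}^2\le A^2+D^2$, and then $\nm{\ba}\le W+D\le2W$.
\end{proof}

A family of \emph{windows} consists of deterministic sets $I^i_s\subseteq[s-H,s)\cap[0,N)$. We write $(\Sigma_I\bv)^i_s=\sum_{m\in I^i_s}\bv^i_m$.

\begin{lemma}\label{lem:win}
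(Window Sums). For every family of windows:
\begin{itemize}
\item[(a)] $\nm{\Sigma_I\bv}\le H\nm{\bv}$, and $\nm{\Sigma_I\bv}\le\sqrt H\nm{\bv}$ if the windows of each client are disjoint;
\item[(b)] $\E\|(\Sigma_I\bzeta)^i_s\|^2\le|I^i_s|\sigma^2$ and $\nm{\overline{\Sigma_I\bzeta}}\le\sigma\sqrt{H/n}$;
\item[(c)] $\frac1n\sum_i\|(\Sigma_I\bh)^i_s\|^2\le|J_s|^2\sigma_g^2$, where $J_s=\bigcup_iI^i_s$.
\end{itemize}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\|(\Sigma_I\bv)^i_s\|^2\le|I^i_s|\sum_{m\in I^i_s}\|\bv^i_m\|^2$. For (a), sum this inequality, noting that each $m$ lies in at most $H$ windows of client $i$, or in at most one if they are disjoint. For (c), enlarge $I^i_s$ to $J_s$ on the right and average over $i$. Part (b) follows from orthogonality.
\end{proof}

Call a deterministic map $r$ on $[0,T)$ a \emph{lag} if $\max\{0,t-\tau\}\le r(t)\le t$ for all $t$. The identity and each $r_i$ are lags.

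\begin{lemma}\label{lem:err}
(Bounded Accumulated Error). For every lag $r$, the array $\be_r$ with entries $\be^{(i)}_{r(t)}$ satisfies
\[
\nm{\be_r}\le\kappa\eta\big(2HW+H\sigma_g+\sqrt H\sigma\big).
\]
\end{lemma}
\begin{proof}
We record each residual once, when it is created. If $s=Kp<N$ with $p\in\mathcal{I}^{(i)}$, put
\[
\beps^i_s=\be^{(i)}_p,\qquad \tilde\beps^i_s=\be^{(i)}_{p-1},\qquad I^i_s=[Kr_i(p-1),\,s).
\]
For all other $(i,s)$, let both vectors be zero and the window be empty. The windows of each client are disjoint, and $\mathbf{\Delta}^{(i)}_{p-1}=-\eta(\Sigma_I\bg)^i_{Kp}$. Since $\be^{(i)}_{p-1}$ is the residual created by the previous upload, or zero at the first upload, we have $\nm{\tilde\beps}\le\nm{\beps}$. Now \eqref{eq:ef}, Definition~\ref{def:comp} and Lemmas~\ref{lem:desc} and~\ref{lem:win}(a),(b) give
\[
\nm{\beps}\le\rho\nm{\tilde\beps-\eta\Sigma_I\bg}\le\rho\nm{\beps}+\rho\eta\big(\sqrt H(2W+\sigma_g)+\sigma\big).
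\]
Thus $\nm{\beps}\le\kappa\eta(\sqrt H(2W+\sigma_g)+\sigma)$. The residual $\be^{(i)}_{r(t)}$ dates from round $r_i(r(t))\in[t-2\tau,t]$. So $\be_r$ consists of zeros and of entries of $\beps$, each repeated at most $(2\tau+1)K\le H$ times. Hence $\nm{\be_r}\le\sqrt H\nm{\beps}$.
\end{proof}

Let $\bx$ denote the array of global models $\bx_t$, and $\bw$ the array of stale models $\bw^i_s=\bx_{r_i(t)}$. Put $P=P_1+P_2$ and $Q=Q_1+Q_2+Q_3+Q_4$, where
\begin{gather*}
P_1=\eta L\sigma\sqrt{K(\tau_{avg_0}+\tfrac12)},\qquad P_2=\eta LK\sigma_g\sqrt{2\tau\tau_{avg_{m0}}+\tfrac13},\\
Q_1=\alpha L\sigma\sqrt{H/n},\qquad Q_2=\alpha LK\sigma_g\sqrt{\tau\tau_{avg_m}},\qquad
Q_3=\kappa\alpha L\sigma\sqrt H,\qquad Q_4=\kappa\alpha L\sigma_gH .
\end{gather*}

\begin{lemma}\label{lem:dist}
(Distances between Models). $L\nm{\by-\bw}\le W/8+P$, and both $L\nm{\bz-\bx}$ and $L\nm{\bz-\bw}$ are at most $W/8+Q$.
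\end{lemma}
\begin{proof}
\emph{Local models.} We have $\by-\bw=-\eta\Sigma_I\bg$ for the windows $I^i_s=[Kr_i(t),s)$. Here $|I^i_s|=K\tau^i_t+k$ and $|J_s|=K\tau^{max}_t+k$. The mean of $|I^i_s|$ over $(i,s)$ is at most $K(\tau_{avg_0}+\frac12)$. The mean of $|J_s|^2$ over $k$ is at most
\[
K^2\big((\tau^{max}_t)^2+\tau^{max}_t+\tfrac13\big)\le K^2\big(2\tau\tau^{max}_t+\tfrac13\big).
\]
By Lemma~\ref{lem:win}, the parts $\ba$, $\bzeta$ and $\bh$ of $\bg$ therefore contribute at most $2\eta LHW\le W/8$, $P_1$ and $P_2$ to $L\nm{\by-\bw}$.

\emph{Global models.} By \eqref{eq:ef}, the messages of client $j$ that have entered $\bx_p$ telescope to $-\eta\sum_{m<Kr_j(p)}\bg^j_m-\be^{(j)}_p$. Hence, by \eqref{eq:server}, every lag $r$ satisfies
\begin{equation}\label{eq:id}
\bz_s-\bx_{r(t)}=\frac1n\sum_{j=1}^n\Big(\eta_g\be^{(j)}_{r(t)}-\alpha(\Sigma_I\bg)^j_s\Big),\qquad\text{where now } I^j_s=[Kr_j(r(t)),\,s).
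\end{equation}
These sets are windows, because $r_j(r(t))\ge t-2\tau$. The steps in $[Kr(t),s)$ belong to all $n$ windows, so their $\bh$-terms cancel in \eqref{eq:id}. What remains of the windows has a union of size $K\tau^{max}_{r(t)}$. Put $\theta_r^2=\frac1T\sum_t(\tau^{max}_{r(t)})^2$, and let $\bx_r$ denote the sequence $\bx_{r(t)}$. Lemmas~\ref{lem:desc}--\ref{lem:err} give
\begin{equation}\label{eq:lag}
L\nm{\bz-\bx_r}\le2(1+\kappa)\alpha LHW+Q_1+\alpha LK\sigma_g\theta_r+Q_3+Q_4 ,
\end{equation}
and the first term is at most $W/8$ by \eqref{eq:gain}. For $r(t)=t$ we have $\theta_r^2\le\tau\tau_{avg_{m0}}$, which bounds $L\nm{\bz-\bx}$. Next, $\nm{\bz-\bw}^2=\frac1n\sum_i\nm{\bz-\bx_{r_i}}^2$ and $\frac1n\sum_i\theta_{r_i}^2\le\tau\tau_{avg_{m1}}$. Taking the root mean square of \eqref{eq:lag} over $r=r_1,\dots,r_n$, and using the triangle inequality in $\mathbb{R}^n$, bounds $L\nm{\bz-\bw}$.
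\end{proof}

\subsection{Closing the Argument}
Let $V=\nm{\nabla f(\bx)}$, so that $V^2$ is the left side of \eqref{eq:thm2}. We have $D\le L\nm{\by-\bw}+L\nm{\bz-\bw}$ and $V\le\nm{\nabla f(\bz)}+L\nm{\bz-\bx}$. With \eqref{eq:W} and Lemmas~\ref{lem:desc} and~\ref{lem:dist}, this leaves three scalar relations:
\begin{equation}\label{eq:three}
W^2=A^2+D^2,\qquad D\le\tfrac14W+P+Q,\qquad V\le\tfrac98W+Q .
\end{equation}
We use Cauchy--Schwarz in the form
\begin{equation}\label{eq:cs}
\Big(\sum_ju_j\Big)^2\le\Big(\sum_j1/\omega_j\Big)\sum_j\omega_ju_j^2 .
\end{equation}
The weights $(4,\frac83,\frac83)$ give $D^2\le\frac14W^2+\frac83(P^2+Q^2)$, so $W^2\le\frac43A^2+\frac{32}9(P^2+Q^2)$. The weights $(\frac32,3)$ then give
\begin{equation}\label{eq:final}
V^2\le2W^2+3Q^2\le\tfrac83A^2+\tfrac{64}9P^2+\tfrac{91}9Q^2 .
\end{equation}

It remains to expand $P$ and $Q$. We have $\frac18+\frac1{72}\le\frac9{64}$ and $\frac1{21}+\frac1{72}+\frac1{54}+\frac1{72}\le\frac9{91}$, so \eqref{eq:cs} yields
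\[
V^2\le\big(\tfrac83A^2+21Q_1^2\big)+8P_1^2+72P_2^2+72Q_2^2+54Q_3^2+72Q_4^2 .
\]
By \eqref{eq:gain}, $Q_1^2\le A^2/16$, so the bracket is at most $4A^2$. Substituting $H=3\tau K$ and
\[
\kappa^2=\frac{\rho^2(1+\rho)^2}{\gamma^2}\le\frac{2\rho^2(1+\rho^2)}{\gamma^2}=2c
\]
gives \eqref{eq:thm2}. If $\gamma=1$, then $Q_3=Q_4=0$. Since $\frac1{21}+\frac1{21}\le\frac9{91}$, the weight of $Q_2^2$ may then be $21$, which gives \eqref{eq:thm1}. \hfill$\square$

\section{Proofs of the Corollaries and of Proposition~\ref{prop:ex}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:yhw}]
We have $\gamma=(1-\rho)(1+\rho)$ and $(1+\rho)^2\le2+2\rho^2\le\frac94+4\rho^4\le\frac94(1+3\rho^4)$. Hence \eqref{eq:oldstep} implies
\[
\frac{\eta\eta_g}{1-\rho}\le\frac1{48\tau^{3/2}KL}.
\]
If $\eta_g\ge1$, the left side is at least $\eta$. So \eqref{eq:step} holds under either hypothesis. The right side of \eqref{eq:thm2} is at most that of \eqref{eq:old}, because all terms are non-negative and
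\[
8\tau_{avg_0}\le\lambda_1,\quad 324c\tau\eta_g^2\le\lambda_3,\quad 144\tau\tau_{avg_{m0}}\le\varphi_1,\quad
72\tau\tau_{avg_m}\eta_g^2\le2\varphi_2+2\varphi_3,\quad 1296c\tau^2\eta_g^2\le\varphi_4 .\qedhere
\]
\end{proof}

In the same way, and under the same added condition, Theorem~\ref{thm:1} implies \cite[Theorem~1]{yhw}. The hypothesis there is $\eta\eta_g\le1/(36\sqrt2\,\tau^{3/2}KL)$, and $36\sqrt2>48$. The only new comparison of coefficients is $21\tau\tau_{avg_m}\eta_g^2\le\varphi_2+\varphi_3$.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Since $1-\rho\ge\gamma/2$, condition \eqref{eq:step} holds for the stated $T$. Substitute the learning rates into \eqref{eq:thm2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Take $n=d=1$, $f(x)=x^2/2$, $x_0=1$ and exact gradients. Use the identity compressor, which is a $\gamma$-contraction for every $\gamma$. Let the client communicate at the multiples of $p=\tau+1$. The global model is constant between uploads, and each upload multiplies it by $1-\eta_g+\eta_g(1-\eta)^{Kp}\ge1-\eta_g$. Therefore
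\[
\sum_{t\ge0}|f'(x_t)|^2\ge\frac{p}{1-(1-\eta_g)^2}\ge\frac{p}{2\eta_g}>\frac{4}{\eta\eta_gK}.
\]
But \eqref{eq:old} asserts that the sum over $t<T$ is at most $8\triangle/(\eta\eta_gK)=4/(\eta\eta_gK)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Proc. Interspeech}, 2014.
\bibitem{yhw} D.~Yang, Y.~Hou, and W.~Wu, ``Analysis of asynchronous federated learning: Unraveling the interactions between gradient compression, delay, and data heterogeneity,'' arXiv:2504.19903, 2025.
\bibitem{reddi} S.~J. Reddi \emph{et al.}, ``Adaptive federated optimization,'' in \emph{Proc. ICLR}, 2021.
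\bibitem{karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.
\bibitem{lili} X.~Li and P.~Li, ``Analysis of error feedback in federated non-convex optimization with biased compression: Fast convergence and partial participation,'' in \emph{Proc. ICML}, 2023.
\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.
\bibitem{stich} S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.
\bibitem{koloskova} A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{mishchenko} K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' in \emph{Proc. NeurIPS}, 2022.
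\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.
\bibitem{scj} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{beznosikov} A.~Beznosikov, S.~Horv\'ath, P.~Richt\'arik, and M.~Safaryan, ``On biased compression for distributed learning,'' \emph{J. Mach. Learn. Res.}, vol.~24, no.~276, 2023.
\bibitem{basu} D.~Basu, D.~Data, C.~Karakus, and S.~Diggavi, ``Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{sk} S.~U. Stich and S.~P. Karimireddy, ``The error-feedback framework: SGD with delayed gradients,'' \emph{J. Mach. Learn. Res.}, vol.~21, no.~237, 2020.
\bibitem{ef21} P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{Proc. NeurIPS}, 2021.
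\bibitem{sapef} D.~K. Redie, R.~Arablouei, and S.~Werner, ``SA-PEF: Step-ahead partial error feedback for efficient federated learning,'' arXiv:2601.20738, 2026.
\bibitem{tight} D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.
\end{thebibliography}

\end{document}
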